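\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ARE}{\operatorname{ARE}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\I}{\mathbf I}
\newcommand{\mA}{\mathbf A}
\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}
\newcommand{\mG}{\mathbf G}
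\newcommand{\mK}{\mathbf K}
\newcommand{\mM}{\mathbf M}
\newcommand{\mN}{\mathbf N}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mS}{\mathbf S}
\newcommand{\mV}{\mathbf V}
\newcommand{\mW}{\mathbf W}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mOmega}{\boldsymbol\Omega}
\newcommand{\mSigma}{\boldsymbol\Sigma}
\newcommand{\btheta}{\bm\theta}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\calG}{\mathcal G}
\newcommand{\calE}{\mathcal E}
\newcommand{\tE}{\mathrm E}
\newcommand{\tH}{\mathrm H}
\newcommand{\tW}{\mathrm W}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\xrightarrow{\Pp}}

\title{A Hodges--Lehmann Bound for Elliptical Regularized Hotelling Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much local power the elliptical regularized Hotelling test (ERHT) of Feng, Zhou and Wang can lose to the ridge test based on the sample mean and covariance matrix (RHT). We use their model: the radius is bounded away from zero, $p/n\to c$, the shape matrix has a bounded bulk and finitely many pervasive eigenvalues, and local shifts lie in the bulk. Both tests are given the correct asymptotic level and their oracle ridge. Without pervasive eigenvalues, we find the worst-case relative efficiency exactly for every $c$. It equals one if and only if $c\le1/2$, and it decreases to $(26\sqrt{13}-74)/23=0.8584\ldots$ as $c\to\infty$. The least favorable data for the robust test contain gross outliers. With pervasive eigenvalues, the worst case lies between $0.6\chi$ and $\chi$ for an explicit angular constant $\chi<1$, and it tends to zero exactly when the share of the trace carried by the two leading factors tends to one. A single leverage reweighting of RHT is at least as powerful as both tests throughout the model, at equal effective degrees of freedom.
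\end{abstract}

\section{Introduction}\label{sec:introduction}

The case for sign and rank tests of location rests largely on efficiency guarantees. The Wilcoxon test never has Pitman efficiency below $108/125=0.864$ relative to the $t$ test \citep{HodgesLehmann1956}, and the normal-scores test never has efficiency below one \citep{ChernoffSavage1958}. \citet{HallinPaindaveine2002} obtained both types of bound for elliptical distributions of fixed dimension. In high dimensions the situation appears even more favorable. Under weak dependence, the spatial-sign test of \citet{WangPengLi2015} has efficiency
\begin{equation}\label{eq:classical}
 \E(R^2)\{\E(R^{-1})\}^2\ge1
\end{equation}
relative to the test of \citet{ChenQin2010}, where $R$ is the radial variable. Inverse-norm weighting raises $\{\E(R^{-1})\}^2$ to $\E(R^{-2})$ \citep{FengLiuMa2021}. These high-dimensional comparisons concern statistics that do not invert a full scatter matrix.

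Ridge methods do invert one. The regularized Hotelling test (RHT) of \citet{ChenPaulPrenticeWang2011} and \citet{LiAuePaulPengWang2020} applies a ridge inverse of the sample covariance matrix to the sample mean. Its calibration was derived for Gaussian and independent-component data. \citet{FengZhouWang2026} replace the mean by the spatial median and the covariance matrix by the median-centered spatial-sign covariance matrix. They derive the null law and local power of the resulting test, ERHT, under elliptical distributions with pervasive factors. In their simulations it generally outperforms RHT when the tails are heavy. \citet{ZhaoFengWang2026} report similar findings for a test built on a shrinkage Tyler estimator.

It is natural to ask whether this advantage can be strengthened to a guarantee like \eqref{eq:classical}. For the change-point version of ERHT, \citet[Remark~3.1]{SongWenFeng2026} explain why the available theory gives no relative efficiency: the covariance resolvent depends on the whole radial law \citep{ElKaroui2009}, so the known RHT limits do not transfer. They therefore compare the tests numerically. First-order limits of related quadratic forms under elliptical sampling were obtained by \citet{ElKaroui2010} and \citet{ElKarouiKosters2011}, but we know of no efficiency bound between the two ridge tests.

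This paper settles the one-sample comparison in the model of \citet{FengZhouWang2026}. In that model $R$ is bounded away from zero, $p/n\to c\in(0,\infty)$, and local shifts are orthogonal to a fixed number of pervasive eigenvectors. There are four results. First, we derive the null law and local power of RHT without any positive moment of $R$. Its usual calibration is conservative whenever $R$ is nonconstant, and a simple change of variance estimator restores the level. All comparisons use this corrected level. Second, without pervasive factors, the infimum of the efficiency of oracle-tuned ERHT relative to oracle-tuned RHT equals one for $c\le1/2$ and
\[
 \min_{0\le x\le1/2}\frac{(1-x+x^2)^2}{1-x+x^3}
 \left(\frac{c-x^2}{c-x}\right)^{1/2}<1
\]
for $c>1/2$. Thus a Chernoff--Savage property holds exactly when there are asymptotically at least two observations per coordinate, and the Hodges--Lehmann constant over all $c$ is $0.8584\ldots$. The infimum is approached when a fraction $x$ of the observations are gross outliers. Third, with pervasive factors, dominance fails for every $c$. We determine the worst case within a factor $0.6$ in general, and to first order when a single factor becomes dominant. Fourth, we construct a feasible reweighted test that is at least as powerful as ERHT and RHT at equal effective degrees of freedom.

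The mechanism is that each ridge statistic implicitly applies a score function to the inverse radius. The RHT score redescends, because an outlier has leverage close to one and removes itself from the statistic. The ERHT score lies between the sign and inverse-norm scores, because the scatter matrix is centered at the estimated median. We bound the first by a size-biased Jensen inequality, and we control the effect of factors on the second through a reciprocal Stieltjes transform. A tangent-line construction then shows that retuning the ridge cannot improve the worst case. The limit theorem for ERHT is quoted from \citet{FengZhouWang2026}, and our analysis of RHT borrows their device of conditioning on the observations up to sign.

Section~\ref{sec:model} defines the tests and puts their local powers on a common scale. Section~\ref{sec:efficiency} states the efficiency bounds, Section~\ref{sec:numerical} evaluates them, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendices~\ref{app:resolvent}--\ref{app:reweight}.

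\section{Methodology and asymptotic theory}\label{sec:model}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the Loewner order. The standard normal distribution function is $\Phi$, and $z_q=\Phi^{-1}(q)$. An event holds with high probability if its probability tends to one.

\subsection{Elliptical location model}

We observe
\[
 \bm X_i=\btheta_p+\beps_i,\qquad
 \beps_i=\sqrt p\,R_i\mOmega_p^{1/2}\frac{\bm G_i}{\|\bm G_i\|},
 \qquad 1\le i\le n,
\]
with independent $\bm G_i\sim N(\mathbf0,\I_p)$, and test $H_0:\btheta_p=\mathbf0$ against $H_{1,n}:\btheta_p=n^{-1/4}\bm d_p$. Let $(\lambda_{j,p},\bm p_{j,p})$ be the eigenpairs of $\mOmega_p$, in decreasing order. The following conditions are those of Theorem~2.3 in \citet{FengZhouWang2026}.

\begin{assumption}\label{ass:model}
\leavevmode
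\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The $R_i$ are independent copies of a variable $R$ whose law is free of $(n,p)$, and they are independent of the $\bm G_i$. The variable $\xi=R^{-1}$ satisfies $0<\xi\le\bar\xi<\infty$. Put $\xi_i=R_i^{-1}$ and $m_k=\E\xi^k$.
\item $p/n\to c\in(0,\infty)$.
\item $\tr\mOmega_p=p$. For a fixed $r\ge0$, $\lambda_{a,p}/p\to\tau_a>0$ when $a\le r$. The other eigenvalues lie in a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$, and their empirical law converges weakly to $H_B$. Put $\bm\tau=(\tau_1,\ldots,\tau_r)$ and $\mu_0=1-\sum_a\tau_a>0$.
\item The deterministic vector $\bm d_p$ is orthogonal to $\bm p_{1,p},\ldots,\bm p_{r,p}$. The measure with mass $(\bm p_{j,p}^\top\bm d_p)^2$ at $\lambda_{j,p}$, $j>r$, converges weakly to a finite nonzero measure $\calG$.
\end{enumerate}
\end{assumption}

\subsection{Regularized quadratic forms and feasible calibration}

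Let $\wh\btheta$ be the sample spatial median. For $\rho>0$, the ERHT statistic is
\[
 n\wh\btheta^\top(\wh{\mathbf R}_n+\rho\I_p)^{-1}\wh\btheta,
 \qquad
 \wh{\mathbf R}_n=\frac pn\sum_{i=1}^n
 \frac{(\bm X_i-\wh\btheta)(\bm X_i-\wh\btheta)^\top}{\|\bm X_i-\wh\btheta\|^2}.
\]
We denote by $Z_n^{\tE}(\rho)$ its feasible standardization in Section~2.3.2 of \citet{FengZhouWang2026}.

It is convenient to define RHT with weights. For positive $w_1,\ldots,w_n$ with average one, put
\begin{gather*}
 \bar{\bm X}_w=\frac1n\sum_iw_i\bm X_i,\qquad
 \mS_w=\frac1n\sum_iw_i(\bm X_i-\bar{\bm X}_w)(\bm X_i-\bar{\bm X}_w)^\top,\\
 T_n=n\bar{\bm X}_w^\top(\mS_w+\rho\I_p)^{-1}\bar{\bm X}_w,\qquad
 \wh A_{ij}=\frac{\sqrt{w_iw_j}}n
 (\bm X_i-\bar{\bm X}_w)^\top(\mS_w+\rho\I_p)^{-1}(\bm X_j-\bar{\bm X}_w),
\end{gather*}
and
\begin{equation}\label{eq:Z}
 \wh\kappa=\frac1n\sum_iw_i\wh A_{ii},\qquad
 \wh\psi=\frac1n\sum_{i\ne j}w_iw_j\wh A_{ij}^2,\qquad
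 Z_n(\rho;w)=\frac{(1-\wh\kappa)^2T_n-n\wh\kappa(1-\wh\kappa)}{(2n\wh\psi)^{1/2}}.
\end{equation}
RHT uses $w_i=1$, and we then write $Z_n^{\tH}(\rho)$. The calibration of \citet{ChenPaulPrenticeWang2011} amounts to replacing $\wh\psi$ by $n^{-1}\tr(\wh\mA^2)-\wh\kappa^2$. Every test below rejects when its standardized statistic exceeds $z_{1-\alpha}$.

\subsection{Local power on a common ridge scale}

Equal values of $\rho$ are not comparable across the two tests, since $\wh{\mathbf R}_n$ is scale free and $\mS_w$ is not. We index the ridge by the effective degrees of freedom per observation, $\kappa\in(0,\bar\kappa)$, where $\bar\kappa=\min(1,c)$. Define $\vartheta>0$, $\nu$, $\eta$ and $J$ by
\begin{gather*}
 c\int\frac{t}{t+\vartheta}\dd H_B(t)=\kappa,\qquad
 \nu=c\int\frac{t^2}{(t+\vartheta)^2}\dd H_B(t),\\
 \eta=\frac{\nu}{\kappa^2(1-\nu)},\qquad
 J(\kappa)=\left(\frac{1-\nu}{2\nu}\right)^{1/2}\int\frac{\dd\calG(t)}{t+\vartheta}.
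\end{gather*}
Since $\kappa^2/c\le\nu<\kappa$,
\begin{equation}\label{eq:eta}
 \frac1{c-\kappa^2}\le\eta<\frac1{\kappa(1-\kappa)}.
\end{equation}
For a positive random variable $V$, define $\delta>0$, the leverage variable $L$, and the ridge $\rho_V(\kappa)$ by
\begin{equation}\label{eq:leverage}
 L=\frac{\delta}{\delta+V},\qquad \E L=\kappa,\qquad
 \rho_V(\kappa)=\frac{\kappa\vartheta}{\delta}=\vartheta\,\E\frac1{\delta+V}.
\end{equation}
Both factors in the last expression decrease in $\kappa$. Moreover, $\vartheta\to\infty$ as $\kappa\downarrow0$, while $\vartheta\to0$ or $\delta\to\infty$ as $\kappa\uparrow\bar\kappa$. Hence $\rho_V$ is a decreasing bijection from $(0,\bar\kappa)$ onto $(0,\infty)$, and every ridge value is covered.

The relevant choices of $V$ are
\[
 V_{\tE}=\mu_0+\sum_{a=1}^r\tau_a\zeta_a^2,\qquad V_{\tH}=\xi^2,
\]
where the $\zeta_a$ are independent standard normal variables, independent of $\xi$. We attach the subscripts $\tE$ and $\tH$ to the corresponding $\delta$, $L$ and $\rho$. With $S=\{L_{\tE}(1-L_{\tE})\}^{1/2}$ and $s=\E S$, introduce the scores
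\[
 a_{\tE}=m_1sS+\kappa L_{\tE}\,\xi,\qquad
 a_{\tH}=\frac{\xi}{\delta_{\tH}+\xi^2}.
\]
For $\bullet\in\{\tE,\tH\}$, put
\begin{equation}\label{eq:Lambda}
 I_\bullet=\frac{\{\E(a_\bullet\xi)\}^2}{\E a_\bullet^2},\qquad
 \Lambda_\bullet(\kappa)=J(\kappa)\,I_\bullet\,\{1-\eta\Var(L_\bullet)\}^{1/2}.
\end{equation}
The expression in braces is positive by \eqref{eq:eta}. The first statement below is the limit theorem of \citet{FengZhouWang2026}, with its variance factorized.

\begin{proposition}\label{prop:erht}
Under Assumption~\ref{ass:model}, for each $\kappa\in(0,\bar\kappa)$, $Z_n^{\tE}\{\rho_{\tE}(\kappa)\}$ converges in distribution to $N(0,1)$ under $H_0$ and to $N\{\Lambda_{\tE}(\kappa),1\}$ under $H_{1,n}$.
\end{proposition}

\begin{theorem}\label{thm:rht}
Under Assumption~\ref{ass:model}, for each $\kappa\in(0,\bar\kappa)$, $Z_n^{\tH}\{\rho_{\tH}(\kappa)\}$ converges in distribution to $N(0,1)$ under $H_0$ and to $N\{\Lambda_{\tH}(\kappa),1\}$ under $H_{1,n}$. If $\wh\psi$ is replaced by $n^{-1}\tr(\wh\mA^2)-\wh\kappa^2$, the null limit is centered normal with variance
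\[
 \frac{\psi}{\psi+\Var(L_{\tH})},\qquad
 \psi=\frac{\nu(\kappa-\E L_{\tH}^2)^2}{\kappa^2-\nu\E L_{\tH}^2}.
\]
This variance is less than one unless $R$ is constant.
\end{theorem}

Theorem~\ref{thm:rht} allows $\E R=\infty$. Thus RHT has nontrivial power at the rate $n^{-1/4}$ even when the sample mean has no expectation. For $r=0$ and $\kappa\downarrow0$, the ratio $\Lambda_{\tE}/\Lambda_{\tH}$ tends to \eqref{eq:classical}. The classical comparison is therefore the infinite-ridge endpoint of the one studied here.

\section{Relative efficiency and least favorable models}\label{sec:efficiency}

Give each test its own oracle ridge and define
\[
 \ARE=\frac{\sup_\kappa\Lambda_{\tE}(\kappa)}{\sup_\kappa\Lambda_{\tH}(\kappa)}.
\]
The suprema are finite because $I_\bullet\le m_2$ and $J\le\calG(\mathbb R)/(\omega_-\sqrt{2c})$. Since $\Lambda_\bullet$ is linear in $\calG$, $\ARE$ is the ratio of the squared shift lengths that RHT and ERHT need to reach the same limiting power. Let $\calE(c,\bm\tau)$ be the infimum of $\ARE$ over all models satisfying Assumption~\ref{ass:model} with the given $c$ and $\bm\tau$. The radial law, $H_B$, $\calG$, and the constants $\bar\xi$ and $\omega_\pm$ are free. When $r=0$ we write $\calE(c)$.

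\subsection{Bounded spectra}

Put
\[
 h(x)=\frac{(1-x+x^2)^2}{1-x+x^3},\qquad
 e(c)=\begin{cases}
 1,&c\le1/2,\\[2pt]
 \displaystyle\min_{0\le x\le1/2}h(x)\left(\frac{c-x^2}{c-x}\right)^{1/2},&c>1/2.
 \end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:model} holds with $r=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\kappa\in(0,\bar\kappa)$, $\Lambda_{\tE}(\kappa)\ge e(c)\Lambda_{\tH}(\kappa)$.
\item The constant is sharp even after oracle tuning: $\calE(c)=e(c)$ for every $c>0$.
\item The function $e$ is nonincreasing, $e(c)<1$ if and only if $c>1/2$, and
\[
 \inf_{c>0}e(c)=\frac{26\sqrt{13}-74}{23}=0.8584\ldots.
\]
\item For every $c>1/2$ there is a two-point radial law with $\ARE<1$ at $\mOmega_p=\I_p$.
\end{enumerate}
\end{theorem}

For $c>1/2$, the infimum is approached by taking $R=1$ with probability $1-x$ and $R=1/\epsilon$ with probability $x$, and letting $\epsilon\downarrow0$. The shape matrix has one bounded exceptional eigenvalue, which carries the signal, and equal remaining eigenvalues. As $c\to\infty$, the least favorable contamination fraction tends to $(\sqrt{13}-3)/2\approx0.303$.

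The scores explain this example. Once $\kappa>x$, the score $a_{\tH}$ vanishes on the outliers in the limit. For $r=0$, the score $a_{\tE}$ is proportional to $(1-\kappa)m_1+\kappa\xi$, so ERHT keeps a positive weight on observations that contain only noise. The term $\kappa\xi$ comes from the rank-two correction that \citet{FengZhouWang2026} derive for centering at the sample median, and the uniform bound depends on it. With a constant score, $h(x)$ in the example would become $1-x$, and for $c>1$ the ratio at fixed $\kappa$ would approach zero as $x\uparrow1$.

\subsection{Pervasive dependence}

When $r\ge1$, the Euclidean norm of an observation depends on its factor scores. Dividing by the norm then introduces unequal scales into the bulk coordinates. The worst resulting loss is governed by
\[
 \chi=\frac{(\E V_{\tE}^{-1/2})^2}{\E V_{\tE}^{-1}}\in(0,1).
\]

\begin{theorem}\label{thm:factor}
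Suppose Assumption~\ref{ass:model} holds with $r\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\kappa\in(0,\bar\kappa)$, $\Lambda_{\tE}(\kappa)\ge2^{-1/2}e(c)\chi\Lambda_{\tH}(\kappa)$. Moreover,
\[
 0.6\,\chi<2^{-1/2}e(c)\chi\le\calE(c,\bm\tau)\le\chi,
\]
and the upper bound holds even if the infimum is restricted to constant $R$.
\item For $r=1$, uniformly in $c$,
\[
 \calE(c,1-\mu_0)\sim\chi\sim\frac{\mu_0^{1/2}\log^2(1/\mu_0)}{\sqrt{2\pi^3}}
 \qquad\text{as }\mu_0\downarrow0.
\]
\item Along any sequence of pairs $(c,\bm\tau)$, $\calE(c,\bm\tau)\to0$ if and only if $\tau_1+\tau_2\to1$. Here $\tau_2=0$ when $r=1$.
\end{enumerate}
\end{theorem}

Three comparable factors therefore leave a positive guarantee however small the bulk is, whereas one or two factors do not.

\subsection{Leverage reweighting}

Both losses can be avoided. Fix any pilot ridge $\rho_0>0$, compute $\wh\mA$ at $\rho_0$ with unit weights, and set
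\[
 \wh l_i=\frac1n+\wh A_{ii}\in(0,1),\qquad
 \wh w_i\propto\frac{1-\wh l_i}{\wh l_i},\qquad
 \frac1n\sum_i\wh w_i=1.
\]
The $\wh l_i$ are the leverages of a ridge regression with an intercept. Define $Z_n^{\tW}(\rho)=Z_n(\rho;\wh w)$. This statistic does not require the number of factors. It resembles one step of a regularized Tyler iteration \citep{Tyler1987,CouilletMcKay2014}, and the radial constant $m_2$ below is the one found for inverse-norm weights by \citet{FengLiuMa2021}.

\begin{theorem}\label{thm:reweight}
Under Assumption~\ref{ass:model}, let $\kappa\in(0,\bar\kappa)$ and $\rho_{\tW}(\kappa)=(1-\kappa)\vartheta/m_2$. Then $Z_n^{\tW}\{\rho_{\tW}(\kappa)\}$ converges in distribution to $N(0,1)$ under $H_0$ and to $N\{\Lambda_{\tW}(\kappa),1\}$ under $H_{1,n}$, where
\[
 \Lambda_{\tW}(\kappa)=m_2J(\kappa)\ge\max\{\Lambda_{\tE}(\kappa),\Lambda_{\tH}(\kappa)\}.
\]
We have $\Lambda_{\tW}(\kappa)>\Lambda_{\tE}(\kappa)$ unless $r=0$ and $R$ is constant. If $r=0$, then
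\[
 \frac{\Lambda_{\tW}(\kappa)}{\Lambda_{\tE}(\kappa)}\le\frac{(1+\kappa)^2}{4\kappa},
\]
with equality if and only if $m_2/m_1^2=1+1/\kappa$.
\end{theorem}

\subsection{Cauchy aggregation over a fixed ridge grid}

For $\bullet\in\{\tE,\tH,\tW\}$, take a fixed grid $\kappa_1,\ldots,\kappa_K$ with marginal $p$-values $p_k=1-\Phi[Z_n^\bullet\{\rho_\bullet(\kappa_k)\}]$, and positive weights $\varpi_k$ summing to one. The rule of \citet{LiuXie2020} rejects when $\sum_k\varpi_k\cot(\pi p_k)\ge\cot(\pi\alpha)$. \citet{FengZhouWang2026} justify this cutoff by letting $n\to\infty$ and then $\alpha\downarrow0$. We use the same order of limits.

\begin{corollary}\label{cor:cauchy}
Under Assumption~\ref{ass:model}, let $\btheta_p=(bz_{1-\alpha})^{1/2}n^{-1/4}\bm d_p$ with $b>0$. As $n\to\infty$ and then $\alpha\downarrow0$, the power of the aggregated test tends to one if $b\max_k\Lambda_\bullet(\kappa_k)>1$, and to zero if $b\max_k\Lambda_\bullet(\kappa_k)<1$.
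\end{corollary}

The lower bounds above thus carry over to the detection thresholds of aggregated tests on a common grid of $\kappa$ values. Conversely, when $\ARE<1$, there is an RHT grid whose threshold no ERHT grid can match.

\section{Numerical illustration}\label{sec:numerical}

The numbers in this section are evaluations of the limiting formulas, not simulation results. Table~\ref{tab:e} gives the constant of Theorem~\ref{thm:main}. Its four finite aspect ratios are those in the size study of \citet{FengZhouWang2026}.

\begin{table}[htbp]
\centering
\caption{Worst-case efficiency of ERHT relative to RHT when $r=0$.}\label{tab:e}
\begin{tabular}{lccccc}
\toprule
$c$&$1/2$&$1$&$2$&$4$&$\infty$\\
\midrule
$e(c)$&1&0.956&0.907&0.882&0.858\\
\bottomrule
\end{tabular}
\end{table}

Next let $R=1$ with probability $0.8$ and $R=3$ otherwise. Up to scale, this is the limiting radial law of their normal mixture. The classical efficiency \eqref{eq:classical} is $1.95$. For $\mOmega_p=\I_p$, $c=2$ and $\kappa=0.8$, which corresponds to the ERHT ridge $0.3$, formula \eqref{eq:Lambda} gives $\Lambda_{\tE}/\Lambda_{\tH}=1.001$. By Theorem~\ref{thm:rht}, the usual RHT calibration has limiting size $2.6\%$ at nominal level $5\%$. In this example, nearly all of the limiting advantage of ERHT over the usual RHT comes from calibration.

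\section{Conclusion}\label{sec:conclusion}

For bounded spectra, ERHT dominates a correctly calibrated RHT in local power exactly when $c\le1/2$. Beyond that ratio it keeps a sharp guarantee close to the classical $0.864$. Pervasive factors destroy dominance at every aspect ratio, and one or two dominant factors rule out a uniform guarantee. Leverage reweighting removes both losses.

The results are first-order and concern deterministic ridge values and bulk alternatives. The bound on $R^{-1}$, inherited from the available ERHT theory, permits arbitrary upper tails but excludes the limiting radial law of the multivariate $t$ distribution. For a fixed factor profile $\bm\tau$, the exact value of $\calE(c,\bm\tau)$ within the interval of Theorem~\ref{thm:factor}(i) remains open.

\appendix
\section{Resolvent limits without upper radial moments}\label{app:resolvent}

We use two published results. First, the singular values of an $N\times k$ standard Gaussian matrix lie in $[\sqrt N-\sqrt k-t,\sqrt N+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{DavidsonSzarek2001}.

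The second is a special case of Theorem~1.1 of \citet{HachemLoubatonNajimVallet2013}. Let $\mSigma=n^{-1/2}\mD^{1/2}\mG\wt\mD^{1/2}$, where $\mG$ is $N\times n$ standard Gaussian, $N/n\to c$, and $\mD,\wt\mD$ are deterministic and diagonal with entries in a fixed compact subset of $(0,\infty)$. For fixed $\rho>0$, let $(\delta_n,\wt\delta_n)$ be the positive solution of
\begin{equation}\label{eq:canonical_finite}
 \rho\delta_n=n^{-1}\tr\{\mD(\I+\wt\delta_n\mD)^{-1}\},\qquad
 \rho\wt\delta_n=n^{-1}\tr\{\wt\mD(\I+\delta_n\wt\mD)^{-1}\}.
\end{equation}
Then, uniformly over deterministic unit vectors $\bm u$,
\begin{equation}\label{eq:HLNV}
 \E\bigl|\bm u^\top\{\rho(\mSigma\mSigma^\top+\rho\I)^{-1}
 -(\I+\wt\delta_n\mD)^{-1}\}\bm u\bigr|^4\le Cn^{-2}.
\end{equation}
By transposition, the same bound holds for $\rho(\mSigma^\top\mSigma+\rho\I)^{-1}-(\I+\delta_n\wt\mD)^{-1}$.

The limiting version of \eqref{eq:canonical_finite} is
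\begin{equation}\label{eq:canonical}
 \rho\delta=c\int\frac{t}{1+\wt\delta t}\dd H_B(t),\qquad
 \rho\wt\delta=\E\frac1{\delta+V}.
\end{equation}
Setting $\kappa=\rho\delta\wt\delta$ and $\vartheta=1/\wt\delta$ turns this system into the definitions of $\vartheta$, $\delta$ and $\rho_V$ in Section~\ref{sec:model}. In particular, its positive solution is unique.

For a $p\times n$ matrix $\mY$ with columns $\bm Y_i$, write
\begin{equation}\label{eq:QA}
 \mK=n^{-1}\mY^\top\mY,\qquad
 \mQ=(n^{-1}\mY\mY^\top+\rho\I_p)^{-1},\qquad
 \mA=n^{-1}\mY^\top\mQ\mY=\I_n-\rho(\mK+\rho\I_n)^{-1}.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Suppose Assumption~\ref{ass:model}(ii)--(iv) holds. Let $V_1,\ldots,V_n$ be independent copies of a bounded positive variable $V$, independent of the $\bm G_i$. Let $\wt V_i>0$ be any random variables with $\max_i|\wt V_i-V_i|\pto0$, and put $\bm Y_i=\wt V_i^{-1/2}\mOmega_p^{1/2}\bm G_i$. Take $\rho=\rho_V(\kappa)$, define $\delta$ and $L$ by \eqref{eq:leverage}, and let $\ell=\E L^2$. Then
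\begin{gather}
 \max_i\left|\frac{1-A_{ii}}{\wt V_i}-\frac1{\delta+V_i}\right|\pto0,\label{eq:diag}\\
 \bm d_p^\top\mQ\bm d_p\pto q:=\frac\delta\kappa\int\frac{\dd\calG(t)}{t+\vartheta},\label{eq:q}\\
 \frac1n\sum_{i\ne j}A_{ij}^2\pto\psi:=\frac{\nu(\kappa-\ell)^2}{\kappa^2-\nu\ell}>0.\label{eq:psi}
\end{gather}
In particular, $\max_i|A_{ii}-\delta/(\delta+V_i)|\pto0$.
\end{lemma}

\begin{proof}
Work in the eigenbasis of $\mOmega_p$. Let $\mG=(\bm G_1,\ldots,\bm G_n)$ and $\mW=n^{-1/2}\mOmega_p^{1/2}\mG$. Subscripts $F$ and $B$ denote the first $r$ and the last $p-r$ rows. Put $\mV=\diag(V_i)$, $\wt\mV=\diag(\wt V_i)$, and
\[
 \wt\mM=\mW^\top\mW+\rho\wt\mV,\qquad
 \mM=\mW^\top\mW+\rho\mV,\qquad
 \mM_B=\mW_B^\top\mW_B+\rho\mV.
\]
The vector $\bm a=\mW^\top\bm d_p$ depends only on $\mG_B$. From \eqref{eq:QA},
\begin{equation}\label{eq:Midentities}
 (1-A_{ii})/\wt V_i=\rho(\wt\mM^{-1})_{ii},\qquad
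 \rho\,\bm d_p^\top\mQ\bm d_p=\|\bm d_p\|^2-\bm a^\top\wt\mM^{-1}\bm a.
\end{equation}

We first show that, for constants $0<c_1<C_1<\infty$ and with high probability,
\begin{equation}\label{eq:coercive}
 c_1\I_n\preceq\mM_B\preceq C_1\I_n,\qquad \|\bm a\|\le C_1.
\end{equation}
Choose $b>0$ with $\Pp(V<b)<c/8$, and let $\mathcal I=\{i:V_i<b\}$. With high probability, $|\mathcal I|\le(p-r)/4$. The singular-value bound, applied conditionally on $\mV$, gives $\|\mW_B\|_{\op}\le C_2$ and $\|\mW_B\bm v\|\ge c_2\|\bm v\|$ for all $\bm v$ supported on $\mathcal I$, with high probability. Hence every $\bm v$ satisfies
\[
 \rho b\|\bm v_{\mathcal I^c}\|^2+\|\mW_B\bm v\|^2\le\bm v^\top\mM_B\bm v,\qquad
 c_2\|\bm v_{\mathcal I}\|\le\|\mW_B\bm v\|+C_2\|\bm v_{\mathcal I^c}\|.
\]
This proves the lower bound in \eqref{eq:coercive}. The upper bounds follow from the boundedness of $V$, $\|\bm d_p\|$ and $\|\mW_B\|_{\op}$.

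Since $\mM\succeq\mM_B$, we obtain $\|\wt\mM^{-1}-\mM^{-1}\|_{\op}\pto0$. If $r\ge1$, the Woodbury identity gives
\[
 0\le\bm v^\top(\mM_B^{-1}-\mM^{-1})\bm v
 \le\frac{\|\mG_F\mM_B^{-1}\bm v\|^2}{\lambda_{\min}(\mG_F\mM_B^{-1}\mG_F^\top)}.
\]
The denominator exceeds $n/(2C_1)$ with high probability. Because $\mG_F$ is independent of $(\mM_B,\bm a)$, the numerator is $O_{\Pp}(\log n)$ uniformly as $\bm v$ ranges over $\bm a$ and the $n$ coordinate vectors. We may therefore replace $\wt\mM$ by $\mM_B$ in \eqref{eq:Midentities}.

Now replace $V$ by $V+\epsilon$ for a fixed $\epsilon>0$. By \eqref{eq:coercive}, this changes $\mM_B^{-1}$ by at most $\rho\epsilon/c_1^2$ in operator norm. Conditionally on $\mV$, the matrix $\mSigma=\mW_B(\mV+\epsilon\I_n)^{-1/2}$ satisfies the conditions for \eqref{eq:HLNV}. The solutions of \eqref{eq:canonical_finite} stay in a compact subset of $(0,\infty)^2$. By the Glivenko--Cantelli theorem and uniqueness, they converge to the solution $(\delta^\epsilon,\wt\delta^\epsilon)$ of \eqref{eq:canonical} for $V+\epsilon$. Thus \eqref{eq:HLNV}, its transpose, and a union bound over $i$ give, with $\mM_\epsilon=\mM_B+\rho\epsilon\I_n$,
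\[
 \max_i\left|\rho(\mM_\epsilon^{-1})_{ii}-\frac1{\delta^\epsilon+V_i+\epsilon}\right|\pto0,
 \qquad
 \|\bm d_p\|^2-\bm a^\top\mM_\epsilon^{-1}\bm a
 \pto\int\frac{\dd\calG(t)}{1+\wt\delta^\epsilon t}.
\]
As $\epsilon\downarrow0$, the decreasing bijections $\rho_{V+\epsilon}$ converge pointwise to $\rho_V$, so their inverses converge as well. Consequently $(\delta^\epsilon,\wt\delta^\epsilon)\to(\delta,1/\vartheta)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves \eqref{eq:diag} and \eqref{eq:q}, since $\vartheta/\rho=\delta/\kappa$.

Finally, \eqref{eq:diag} shows that $n^{-1}\sum_iA_{ii}^2\pto\ell$ and that $k_n(\rho):=n^{-1}\tr\mA\pto\kappa(\rho):=\rho_V^{-1}(\rho)$ for every $\rho>0$. Differentiating \eqref{eq:leverage} and the definition of $\vartheta$ gives
\[
 \frac{\mathrm d\log\rho_V}{\mathrm d\kappa}
 =\frac1\kappa-\frac1{\kappa-\nu}-\frac1{\kappa-\ell}
 =-\frac{\kappa^2-\nu\ell}{\kappa(\kappa-\nu)(\kappa-\ell)}.
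\]
The functions $k_n$ are convex, so $k_n'(\rho)\pto\kappa'(\rho)$. Since $n^{-1}\tr\mA^2=k_n+\rho k_n'$, the left side of \eqref{eq:psi} converges to
\[
 \kappa-\ell-\frac{\kappa(\kappa-\nu)(\kappa-\ell)}{\kappa^2-\nu\ell}=\psi.
 \qedhere
\]
\end{proof}

For later use, the identity $\kappa^2-\nu\ell=\kappa^2(1-\nu)\{1-\eta\Var(L)\}$ yields
\begin{equation}\label{eq:drift}
 \frac{(1-\kappa)^2q}{\sqrt{2\psi}}
 =J(\kappa)\,\frac{\delta(1-\kappa)^2}{\E\{L(1-L)\}}\,\{1-\eta\Var(L)\}^{1/2}.
\end{equation}

\section{Conditional central limit theorem and local power}\label{app:power}

Let $\bm\sigma$ have independent Rademacher coordinates, and let $\mC$ be symmetric with zero diagonal. By \citet{deJong1987}, $\bm\sigma^\top\mC\bm\sigma/(\sqrt2\|\mC\|_{\mathrm F})\dto N(0,1)$ whenever $\|\mC\|_{\op}/\|\mC\|_{\mathrm F}\to0$.

\begin{lemma}\label{lem:clt}
Suppose Assumption~\ref{ass:model} holds. Let $w_i>0$ have average one and satisfy $\max_iw_i=O_{\Pp}(1)$. Suppose that they are functions of the errors and are unchanged when any $\beps_j$ is replaced by $-\beps_j$. Form \eqref{eq:QA} from $\bm Y_i=w_i^{1/2}\beps_i$, and assume that
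\[
 \kappa_n:=\frac1n\sum_iw_iA_{ii}\pto\kappa<1,\qquad
 \psi_n:=\frac1n\sum_{i\ne j}w_iw_jA_{ij}^2\pto\psi>0,\qquad
 \bm d_p^\top\mQ\bm d_p\pto q.
\]
Then $Z_n(\rho;w)$ converges in distribution to $N(0,1)$ under $H_0$ and to $N\{(1-\kappa)^2q/\sqrt{2\psi},1\}$ under $H_{1,n}$. The same limits hold for $Z_n(\rho;\wh w)$ whenever the $\wh w_i$ have average one and $\epsilon_n:=\max_i|\log(\wh w_i/w_i)|=o_{\Pp}(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\bm u$ be the unit vector with coordinates $(w_i/n)^{1/2}$, and put $\bar\beps=n^{-1/2}\mY\bm u$. Then $\bar{\bm X}_w=\btheta_p+\bar\beps$ and $\mS_w=n^{-1}\mY\mY^\top-\bar\beps\bar\beps^\top$. With $x_n=\bm u^\top\mA\bm u$ and $y_n=\btheta_p^\top\mQ\bar\beps$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
 \frac{T_n}n=\btheta_p^\top\mQ\btheta_p+\frac{x_n+2y_n+y_n^2}{1-x_n}.
\end{equation}
Multiply the errors by independent signs $\sigma_i$, which preserves their joint law, and condition on the original errors. The weights, $\mQ$, $\kappa_n$ and $\psi_n$ do not depend on the signs. The conditional second moment of $y_n$ is
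\[
 \frac1{n^2}\sum_iw_i(\btheta_p^\top\mQ\bm Y_i)^2
 \le\frac{\|\btheta_p\|^2}{n\rho}\max_iw_i=O_{\Pp}(n^{-3/2}).
\]
Also $\sqrt n(x_n-\kappa_n)=\bm\sigma^\top\mC\bm\sigma$, where $C_{ii}=0$ and $C_{ij}=(w_iw_j/n)^{1/2}A_{ij}$ for $i\ne j$. Since $\mathbf0\preceq\mA\preceq\I_n$, we have $\|\mC\|_{\op}=O_{\Pp}(n^{-1/2})$, while $\|\mC\|_{\mathrm F}^2=\psi_n$. Therefore
\begin{equation}\label{eq:xclt}
 \sqrt n(x_n-\kappa_n)\dto N(0,2\psi).
\end{equation}

With $\mP=\I_n-\bm u\bm u^\top$, we have $\wh\mA=\I_n-\rho(\mP\mK\mP+\rho\I_n)^{-1}$. Thus $\wh\mA-\mA$ has rank at most two and operator norm at most one. It follows that $\wh\kappa-\kappa_n=O_{\Pp}(n^{-1})$ and $\wh\psi-\psi_n=O_{\Pp}(n^{-1/2})$. Substituting \eqref{eq:SM} into \eqref{eq:Z} gives
\[
 Z_n(\rho;w)=\frac{\sqrt n(x_n-\kappa_n)+(1-\kappa)^2\sqrt n\,\btheta_p^\top\mQ\btheta_p}{\sqrt{2\psi}}+o_{\Pp}(1),
\]
which proves the first assertion.

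For the second, completing the square shows that
\[
 \frac1{1+T_n/n}=\min_{\bm b\in\mathbb R^p}
 \left\{\frac1n\sum_iw_i(1-\bm b^\top\bm X_i)^2+\rho\|\bm b\|^2\right\}.
\]
Passing from $w$ to $\wh w$ therefore multiplies $1+T_n/n$ by a number in $[e^{-\epsilon_n},e^{\epsilon_n}]$, and changes $T_n$ by $o_{\Pp}(\sqrt n)$. For a positive diagonal matrix $\mD$,
\begin{equation}\label{eq:rescale}
 (\mD\mK\mD+\rho\I_n)^{-1}=\mD^{-1}(\mK+\rho\mD^{-2})^{-1}\mD^{-1}.
\end{equation}
Taking $\mD^2=\diag(\wh w_i/w_i)$ shows that $\mA$ changes by $O_{\Pp}(\epsilon_n)$ in operator norm. Hence $\kappa_n$ and $\psi_n$ change by $O_{\Pp}(\epsilon_n)$. The rank-two comparison holds for arbitrary weights, so $Z_n(\rho;\wh w)-Z_n(\rho;w)\pto0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rht}]
Apply Lemma~\ref{lem:resolvent} with $V_i=\xi_i^2$ and $\wt V_i=\xi_i^2\|\bm G_i\|^2/p$, so that $\bm Y_i=\beps_i$. Its hypothesis holds because $\xi$ is bounded and $\max_i|\|\bm G_i\|^2/p-1|\pto0$. Lemma~\ref{lem:clt} then applies with unit weights. Since
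\begin{equation}\label{eq:IH}
 \E(a_{\tH}\xi)=1-\kappa,\qquad
 \E a_{\tH}^2=\E\{L_{\tH}(1-L_{\tH})\}/\delta_{\tH},
\end{equation}
the drift \eqref{eq:drift} equals $\Lambda_{\tH}(\kappa)$. The rank-two comparison, \eqref{eq:diag} and \eqref{eq:psi} give $n^{-1}\tr(\wh\mA^2)-\wh\kappa^2\pto\psi+\Var(L_{\tH})$, which proves the remaining claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erht}]
Drop the subscript $\tE$. Theorems~2.2 and~2.3 of \citet{FengZhouWang2026} give the stated limits for each fixed $\rho>0$, with drift $q/\sigma$. Their canonical system is \eqref{eq:canonical}, their variable $D^0$ is $1/V$, and $q$ is given by \eqref{eq:q}. To state their variance, put
\begin{gather*}
 b=m_1\E\frac{V^{1/2}}{\delta+V},\qquad
 D=b^2+m_2\kappa\,\E\frac1{\delta+V},\qquad
 \alpha_k=m_k\E\frac{V^{1-k/2}}{(\delta+V)^2},\\
 u=c\int\frac{t^2\dd H_B(t)}{(1+\wt\delta t)^2},\qquad
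 v=\E\frac1{(\delta+V)^2},\qquad
 \bm g=D^{-2}(b^2,\,2\kappa b,\,\kappa^2)^\top.
\end{gather*}
Their equations (2.10)--(2.12) read
\[
 \sigma^2=\frac u{\rho^2-uv}\,\bm g^\top
 \begin{pmatrix}
 2\alpha_0^2&2\alpha_0\alpha_1&2\alpha_1^2\\
 2\alpha_0\alpha_1&\alpha_0\alpha_2+\alpha_1^2&2\alpha_1\alpha_2\\
 2\alpha_1^2&2\alpha_1\alpha_2&2\alpha_2^2
 \end{pmatrix}\bm g.
\]
On expansion, the quadratic form equals $2D^{-4}(\alpha_0b^2+2\alpha_1\kappa b+\alpha_2\kappa^2)^2$. Now $b=m_1s/\delta^{1/2}$, $\alpha_0=\E S^2/\delta$, $\alpha_1=m_1\E(SL)/\delta^{3/2}$, and $\alpha_2=m_2\ell/\delta^2$, where $\ell=\E L^2$. Also $u=\nu\vartheta^2$ and $v=\ell/\delta^2$. Hence
\[
 D=\frac{\E(a\xi)}\delta,\qquad
 \alpha_0b^2+2\alpha_1\kappa b+\alpha_2\kappa^2=\frac{\E a^2}{\delta^2},\qquad
 \frac u{\rho^2-uv}=\frac{\nu\delta^2}{\kappa^2-\nu\ell}.
\]
Thus $\sigma=\delta\{2\nu/(\kappa^2-\nu\ell)\}^{1/2}/I_{\tE}$, and $q/\sigma=\Lambda_{\tE}(\kappa)$.
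\end{proof}

\section{Score inequalities and proofs of the efficiency bounds}\label{app:efficiency}

Put $v_\xi=m_2/m_1^2-1$. For $v\ge0$, define
\begin{equation}\label{eq:f}
 f_\kappa(v)=\frac{(1+\kappa v)^2}{(1+v)(1+\kappa^2v)}
 =1-\frac{(1-\kappa)^2v}{(1+v)(1+\kappa^2v)}.
\end{equation}
The function $(1+v)f_\kappa(v)$ increases in $v$, since both $1+\kappa v$ and $(1+\kappa v)/(1+\kappa^2v)$ do.

\subsection{Bounds for the two scores}

\begin{lemma}\label{lem:H}
Let $v_{\tH}=\Var(L_{\tH})/(1-\kappa)^2$. Then $v_{\tH}<\kappa/(1-\kappa)$ and
\[
 I_{\tH}\le\min\{m_2,\,(1+v_{\tH})m_1^2\}.
\]
\end{lemma}

\begin{proof}
The bound $I_{\tH}\le m_2$ is the Cauchy--Schwarz inequality. Write $\delta=\delta_{\tH}$ and $y=1-L_{\tH}\in(0,1)$, so that $\xi^2=\delta y/(1-y)$. Let $\E^*(\cdot)=\E(y\,\cdot)/(1-\kappa)$ be the size-biased expectation, and put $y^*=\E^*y=(1-\kappa)(1+v_{\tH})$. The inequality $y^*<1$ is the first assertion. By \eqref{eq:IH}, $I_{\tH}=\delta(1-\kappa)/(1-y^*)$. The function $\{y(1-y)\}^{-1/2}$ is convex, so Jensen's inequality gives
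\[
 m_1^2=\delta(1-\kappa)^2\bigl[\E^*\{y(1-y)\}^{-1/2}\bigr]^2
 \ge\frac{\delta(1-\kappa)^2}{y^*(1-y^*)}=\frac{I_{\tH}}{1+v_{\tH}}.
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:E}
For $\kappa\in(0,1)$, put $\chi_\kappa=(s^2+\kappa^2)/\kappa$. Then $\chi_\kappa$ is nondecreasing in $\kappa$, $\chi\le\chi_\kappa\le1$, and
\[
 I_{\tE}\ge\chi_\kappa m_2f_\kappa(v')\qquad\text{for some }v'\in[0,v_\xi].
\]
If $r=0$, then $\chi=\chi_\kappa=1$ and $I_{\tE}=m_2f_\kappa(v_\xi)$.
\end{lemma}

\begin{proof}
Drop the subscript $\tE$. Since $s^2\le\E S^2=\kappa-\E L^2\le\kappa-\kappa^2$, we have $\kappa\le\chi_\kappa\le1$. The Stieltjes transform $m(z)=\E(V^{1/2}-z)^{-1}$ satisfies $m(\mathrm i\sqrt\delta)=(s+\mathrm i\kappa)/\sqrt\delta$. The function $-1/m$ maps the upper half-plane analytically into itself. Its Nevanlinna representation provides $b\ge0$ and a positive measure $\Pi$ such that
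\[
 \frac1{\chi_\kappa}=\frac{\operatorname{Im}\{-1/m(\mathrm i\sqrt\delta)\}}{\sqrt\delta}
 =b+\int\frac{\dd\Pi(t)}{t^2+\delta}.
\]
As $\delta$ increases with $\kappa$, this proves monotonicity. When $\kappa\downarrow0$, bounded convergence gives $s/\sqrt\delta\to\E V^{-1/2}$ and $\kappa/\delta\to\E V^{-1}$. Thus $\chi_\kappa\to\chi$.

Let $\beta=m_1^2/m_2=1/(1+v_\xi)$ and $N=\beta+(1-\beta)\kappa/\chi_\kappa$. Independence of $L$ and $\xi$ gives
\[
 \E(a\xi)=m_1^2s^2+m_2\kappa^2=m_2\kappa\chi_\kappa N,\qquad
 \E a^2=m_2\{\beta\,\E(sS+\kappa L)^2+(1-\beta)\kappa^2\E L^2\}.
\]
Because $S^2+L^2=L$, we have $(sS+\kappa L)^2\le(s^2+\kappa^2)L$, and so $\E(sS+\kappa L)^2\le\kappa^2\chi_\kappa$. Also $\E L^2\le\kappa-s^2=\kappa(1+\kappa-\chi_\kappa)$. Consequently,
\[
 \E a^2\le m_2\kappa^2\chi_\kappa\{(1+\kappa)N-\kappa\},\qquad
 I_{\tE}\ge\chi_\kappa m_2\frac{N^2}{(1+\kappa)N-\kappa}.
\]
The bounds on $\chi_\kappa$ place $N$ in $[(1+\kappa v_\xi)/(1+v_\xi),1]$. Hence $N=(1+\kappa v')/(1+v')$ for some $v'\in[0,v_\xi]$, and the last fraction equals $f_\kappa(v')$. If $r=0$, then $L=\kappa$, both bounds used for $\E a^2$ are equalities, and $v'=v_\xi$.
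\end{proof}

\begin{lemma}\label{lem:variance}
For every $\bm\tau$ and $\kappa\in(0,1)$, $\E\{L_{\tE}(1-L_{\tE})\}\ge\kappa(1-\kappa)/2$.
\end{lemma}

\begin{proof}
The claim is $2\E L_{\tE}^2\le\kappa+\kappa^2$. Let $\phi(t)=\E e^{-tV_{\tE}}$, and let $U,U'$ be independent exponential variables with rate $\delta_{\tE}$. Then
\[
 \kappa=\E\phi(U),\qquad \kappa^2=\E\{\phi(U)\phi(U')\},\qquad \E L_{\tE}^2=\E\phi(U+U').
\]
Given $U+U'=t$, the ratio $U/t$ is uniform on $(0,1)$. With $z=\phi(t)\in(0,1]$, it therefore suffices to prove
\begin{equation}\label{eq:laplace}
 \int_0^1\{\phi(ut)+\phi(ut)\phi((1-u)t)\}\dd u\ge2z.
\end{equation}
The function $\phi(t)^{-2}=e^{2\mu_0t}\prod_a(1+2\tau_at)$ is convex on $[0,\infty)$, so $\phi(ut)\ge(1-u+uz^{-2})^{-1/2}$. Integration gives $\int_0^1\phi(ut)\dd u\ge2z/(1+z)$. The arithmetic--geometric mean inequality gives $\phi(ut)\phi((1-u)t)\ge2z^2/(1+z^2)\ge2z^2/(1+z)$. These two bounds add to \eqref{eq:laplace}.
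\end{proof}

\begin{lemma}\label{lem:master}
Under Assumption~\ref{ass:model}, for every $\kappa\in(0,\bar\kappa)$,
\begin{equation}\label{eq:master}
 \frac{\Lambda_{\tE}(\kappa)}{\Lambda_{\tH}(\kappa)}
 \ge\chi_\kappa\left[\frac{\E\{L_{\tE}(1-L_{\tE})\}}{\kappa(1-\kappa)}\right]^{1/2}
 \max\{e(c),1-\kappa\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\min(v',v_{\tH})$. Lemmas~\ref{lem:H} and~\ref{lem:E}, the inequality $v'\le v_\xi$, and the monotonicity of $(1+v)f_\kappa(v)$ give
\[
 \frac{I_{\tE}}{I_{\tH}}
 \ge\chi_\kappa f_\kappa(v')\max\left\{1,\frac{1+v'}{1+v_{\tH}}\right\}
 \ge\chi_\kappa f_\kappa(v).
\]
Since $(1-\kappa)^2v<\kappa(1-\kappa)$, there is an $x$ with $0\le x<\min(\kappa,1/2)$ and $x(1-x)=(1-\kappa)^2v$. Then $v\ge x/(1-x)$. The second form of \eqref{eq:f} shows that
\begin{equation}\label{eq:fh}
 f_\kappa(v)\ge f_x\{x/(1-x)\}=h(x)\ge1-x(1-x).
\end{equation}
Next, $\Var(L_{\tH})\ge x(1-x)$. The two bounds in \eqref{eq:eta} therefore give
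\[
 0<1-\eta\Var(L_{\tH})\le1-\frac{x(1-x)}{c-x^2}=\frac{c-x}{c-x^2},\qquad
 1-\eta\Var(L_{\tE})\ge\frac{\E\{L_{\tE}(1-L_{\tE})\}}{\kappa(1-\kappa)}.
\]
By \eqref{eq:Lambda}, inequality \eqref{eq:master} thus holds with its last factor replaced by
\[
 \gamma_c(x)=h(x)\{(c-x^2)/(c-x)\}^{1/2}.
\]
By \eqref{eq:fh}, $\gamma_c(x)\ge1-x\ge1-\kappa$. If $c>1/2$, then $\gamma_c(x)\ge e(c)$ by definition. If $c\le1/2$, then
\[
 h(x)^2\ge1-2x(1-x)\ge1-\frac{x(1-x)}{c-x^2},
\]
so $\gamma_c(x)\ge1=e(c)$.
\end{proof}

\subsection{Least favorable models}

For $t_0>0$, give $\mOmega_p$ the eigenvalues $p\tau_1,\ldots,p\tau_r$, one eigenvalue $\mu_0t_0$, and $p-r-1$ eigenvalues equal to $\mu_0(p-t_0)/(p-r-1)$. Let $\bm d_p$ be a unit eigenvector for $\mu_0t_0$. Assumption~\ref{ass:model}(iii)--(iv) holds for large $p$, with $H_B$ and $\calG$ the unit masses at $\mu_0$ and $\mu_0t_0$. Here $\vartheta=\mu_0(c/\kappa-1)$ and $\nu=\kappa^2/c$, so
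\begin{equation}\label{eq:design}
 \eta=\frac1{c-\kappa^2},\qquad
 J(\kappa)=\frac{(c-\kappa^2)^{1/2}}{\sqrt2\,\mu_0\{c+(t_0-1)\kappa\}}.
\end{equation}
This function $J$ extends continuously to $[0,\bar\kappa]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $r=0$, we have $L_{\tE}=\kappa$ and $\chi_\kappa=1$, so (i) follows from Lemma~\ref{lem:master}. Taking suprema gives $\calE(c)\ge e(c)$. A constant radius gives $\Lambda_{\tE}=\Lambda_{\tH}$, which proves (ii) for $c\le1/2$.

Let $c>1/2$ and fix $x\in(0,1/2]$. Use the design \eqref{eq:design} with $\mu_0=1$, and take $\Pp(\xi=\epsilon)=x$ and $\Pp(\xi=1)=1-x$. Each $\epsilon>0$ gives a model satisfying Assumption~\ref{ass:model}.

Consider RHT at a fixed $\kappa\in(x,\bar\kappa)$. As $\epsilon\downarrow0$, the equation $\E L_{\tH}=\kappa$ gives $\delta_{\tH}\to(\kappa-x)/(1-\kappa)>0$. The variables $a_{\tH}$ and $1-L_{\tH}$ therefore converge to positive multiples of the indicator of $\{\xi=1\}$. Hence $I_{\tH}\to1-x$ and $\Var(L_{\tH})\to(1-\kappa)^2x/(1-x)$. Letting $\kappa\downarrow x$ afterwards yields
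\begin{equation}\label{eq:Hlower}
 \liminf_{\epsilon\downarrow0}\sup_\kappa\Lambda_{\tH}(\kappa)
 \ge(1-x)J(x)\left(\frac{c-x}{c-x^2}\right)^{1/2}.
\end{equation}
For ERHT, $m_2\to1-x$ and $v_\xi\to v:=x/(1-x)\le1$. Since $J$ is bounded and $f$ is jointly continuous, Lemma~\ref{lem:E} gives
\begin{equation}\label{eq:Elimit}
 \lim_{\epsilon\downarrow0}\sup_\kappa\Lambda_{\tE}(\kappa)
 =(1-x)\sup_\kappa f_\kappa(v)J(\kappa).
\end{equation}

We now choose $t_0$ so that the last supremum is attained at $\kappa=x$. The derivative
\[
 \frac{\partial f_\kappa(v)}{\partial\kappa}
 =\frac{2v(1-\kappa)(1+\kappa v)}{(1+v)(1+\kappa^2v)^2}
\]
is nonnegative on $[0,1]$, and it is nonincreasing because $v\le1$. Thus $P(\kappa)=f_\kappa(v)(c-\kappa^2)^{1/2}$ is a product of two nonnegative concave functions, one increasing and one decreasing. It is therefore concave on $[0,\bar\kappa]$. Let $P_x$ be its tangent line at $x$. Then $P_x(0)\ge P(0)>0$. Since $P'(x)/P(x)\ge-x/(c-x^2)$,
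\[
 P_x(c)\ge P(x)\left\{1-\frac{x(c-x)}{c-x^2}\right\}=P(x)\frac{c(1-x)}{c-x^2}>0.
\]
Set $t_0=P_x(c)/P_x(0)>0$. Then $c+(t_0-1)\kappa$ is a positive multiple of $P_x(\kappa)$, and $f_\kappa(v)J(\kappa)$ is a positive multiple of $P(\kappa)/P_x(\kappa)$. This ratio is at most one, with equality at $x$. The right side of \eqref{eq:Elimit} is thus $(1-x)h(x)J(x)$. Dividing by \eqref{eq:Hlower} gives $\calE(c)\le\gamma_c(x)$. Taking the infimum over $x\in(0,1/2]$ proves (ii).

For (iii), the ratio $(c-x^2)/(c-x)=1+x(1-x)/(c-x)$ decreases to one as $c\to\infty$, uniformly in $x\in[0,1/2]$. Also $\gamma_c(x)=1-\{1-1/(2c)\}x+O(x^2)$ as $x\downarrow0$. Hence $e$ is nonincreasing, is less than one for $c>1/2$, and has infimum $\min_{[0,1/2]}h$. Direct differentiation gives
\[
 h'(x)=\frac{(1-x+x^2)(1-x)^2(x^2+3x-1)}{(1-x+x^3)^2}.
\]
The minimizer is $x_*=(\sqrt{13}-3)/2$. Using $x_*^2=1-3x_*$, we find $h(x_*)=4(1-2x_*)^2/(9x_*-2)=(26\sqrt{13}-74)/23$.

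For (iv), take $t_0=1$, so that $\mOmega_p=\I_p$. Then $f_\kappa(v)\le(1-x)e^{2\kappa v}$ and $J(\kappa)=J(0)(1-\kappa^2/c)^{1/2}\le J(0)e^{-\kappa^2/(2c)}$. Equations \eqref{eq:Hlower} and \eqref{eq:Elimit} give
\[
 \limsup_{\epsilon\downarrow0}\ARE\le\frac{(1-x)e^{2cv^2}}{(1-x/c)^{1/2}}
 =1-\left(1-\frac1{2c}\right)x+O(x^2),
\]
which is less than one for small $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Write $V$, $L$ and $\delta$ for $V_{\tE}$, $L_{\tE}$ and $\delta_{\tE}$.

(i) The lower bounds follow from Lemmas~\ref{lem:E}--\ref{lem:master} and $e(c)/\sqrt2>0.6$. For the upper bound, take $R=1$ and the design \eqref{eq:design} with $t_0>1$. Then $\Lambda_{\tH}=J$, $\sup_\kappa J=J(0)$, and
\[
 \ARE\le\sup_\kappa\frac{I_{\tE}}{1+(t_0-1)\kappa/c}.
\]
The quantity $I_{\tE}\le1$ does not depend on $t_0$. As $\kappa\downarrow0$, $a_{\tE}/\delta$ converges boundedly to $V^{-1/2}\E V^{-1/2}$, so $I_{\tE}\to\chi$. The supremum therefore tends to $\chi$ as $t_0\to\infty$.

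(ii) Now $V=\mu_0+(1-\mu_0)\zeta_1^2$. Rescaling the Gaussian integrals near zero gives, as $\mu_0\downarrow0$ and uniformly for $0\le\delta\le3\mu_0$,
\[
 \E V^{-1/2}\sim\frac{\log(1/\mu_0)}{\sqrt{2\pi}},\qquad
 \E\frac1{\delta+V}\sim\frac{\sqrt{\pi/2}}{(\delta+\mu_0)^{1/2}},\qquad
 \E\frac1{(\delta+V)^2}\sim\frac{\sqrt{\pi/2}}{2(\delta+\mu_0)^{3/2}}.
\]
This proves the formula for $\chi$. Let $\delta=t\mu_0$ with $0<t\le3$. Uniformly in $t$, we have $\kappa\to0$, $\kappa^2/\delta=O(1)$, $\E L^2/\kappa=t/\{2(1+t)\}+o(1)$, and
\[
 0\le\E V^{-1/2}-\frac s{\sqrt\delta}=\E\frac{\delta}{V^{1/2}(\delta+V)}
 \le3\mu_0^{1/2}\E V^{-1}=O(1).
\]
Hence $\chi_\kappa\sim\chi(1+t)^{1/2}$, and the right side of \eqref{eq:master} is $\{1+o(1)\}\chi(1+t/2)^{1/2}$. If $\delta>3\mu_0$, monotonicity gives $\chi_\kappa\ge\{2-o(1)\}\chi$. The right side of \eqref{eq:master} is then at least $\{1.2-o(1)\}\chi$, by Lemma~\ref{lem:variance}. All error terms are uniform in $c$. Thus $\calE\ge\{1-o(1)\}\chi$, and (i) supplies the matching upper bound.

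(iii) By (i), it suffices to consider $\chi$. Put $\epsilon=1-\tau_1-\tau_2$. Take three independent draws from a law with atoms of sizes $\tau_1,\ldots,\tau_r$ and diffuse mass $\mu_0$. They are distinct with probability at least $(1-\tau_1)(1-\tau_1-\tau_2)\ge\epsilon^2$. This probability is six times the coefficient of $z^3$ in $e^{\mu_0z}\prod_a(1+\tau_az)$. The Laplace transform in Lemma~\ref{lem:variance} therefore satisfies $\phi(t)^{-2}\ge1+\epsilon^2t^3$, and
\[
 \E V^{-1}=\int_0^\infty\phi(t)\dd t\le C\epsilon^{-2/3}
\]
for an absolute constant $C$. Since $\E V=1$, Jensen's inequality gives $\E V^{-1/2}\ge1$. Thus $\chi\ge\epsilon^{2/3}/C$, and $\chi\to0$ forces $\epsilon\to0$.

Conversely, suppose $\epsilon\to0$. Conditional Jensen's inequality gives $\E V^{-1}\ge\E(\epsilon+\zeta_1^2+\zeta_2^2)^{-1}\to\infty$. For every $b>0$, the Cauchy--Schwarz inequality gives
\[
 \E V^{-1/2}\le b^{-1/2}+\{\Pp(V<b)\,\E V^{-1}\}^{1/2}.
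\]
Eventually $\tau_1\ge1/3$, so $\limsup\chi\le\Pp(\zeta_1^2<3b)$. Letting $b\downarrow0$ proves $\chi\to0$.
\end{proof}

\section{Leverage reweighting and Cauchy aggregation}\label{app:reweight}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Form $\mK_0$ and $\mA_0$ by \eqref{eq:QA} from $\bm Y_i=\beps_i$ at the pilot ridge. Put $\mN=\I_n-\mA_0=\rho_0(\mK_0+\rho_0\I_n)^{-1}$ and $\bm u=n^{-1/2}(1,\ldots,1)^\top$. Let $\kappa_0$ and $\delta_0$ correspond to $\rho_0$ and $V_{\tH}$. Define weights $w_i\propto N_{ii}/(1-N_{ii})$ with average one. They are invariant under sign changes of the errors. By \eqref{eq:diag}, uniformly in $i$,
\begin{equation}\label{eq:weights}
 N_{ii}=\frac{\xi_i^2}{\delta_0+\xi_i^2}\{1+o_{\Pp}(1)\},\qquad
 w_i=\frac{\xi_i^2}{m_2}\{1+o_{\Pp}(1)\}.
\end{equation}
In particular, $\min_i(1-N_{ii})$ is bounded away from zero with high probability.

We compare $\wh w$ with $w$. At the pilot ridge, $\I_n-\bm u\bm u^\top-\wh\mA$ vanishes on $\bm u$. On $\bm u^\perp$ it is the inverse of the compression of $\mN^{-1}$ to that subspace. The block-inverse formula therefore gives
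\[
 1-\wh l_i=N_{ii}-\frac{(\mN\bm u)_i^2}{\bm u^\top\mN\bm u}.
\]
By \eqref{eq:xclt}, $\bm u^\top\mN\bm u\pto1-\kappa_0>0$. After random sign changes, $|(\mN\bm u)_i|$ becomes $n^{-1/2}|\sum_jN_{ij}\sigma_j|$, and $\sum_jN_{ij}^2\le N_{ii}$. Hoeffding's inequality and a union bound give $\max_i(\mN\bm u)_i^2/N_{ii}=O_{\Pp}(\log n/n)$. Hence
\[
 \max_i|\log(\wh w_i/w_i)|=O_{\Pp}(\log n/n).
\]
It remains to verify the three limits required in Lemma~\ref{lem:clt} for $w$.

By \eqref{eq:weights}, the columns $w_i^{1/2}\beps_i$ satisfy Lemma~\ref{lem:resolvent} with the constant $V=m_2$. For this $V$, we have $L=\kappa$, $\delta=m_2\kappa/(1-\kappa)$ and $\rho_V=\rho_{\tW}$. The lemma gives $\kappa_n\pto\kappa$ and \eqref{eq:q}. Let $\mA^\circ$ be formed from the columns $m_2^{-1/2}\mOmega_p^{1/2}\bm G_i$; it is independent of the radii. By \eqref{eq:rescale}, $\|\mA-\mA^\circ\|_{\op}\pto0$, so
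\[
 \psi_n=\frac1{nm_2^2}\sum_{i\ne j}\xi_i^2\xi_j^2(A_{ij}^\circ)^2+o_{\Pp}(1).
\]
Given $\mA^\circ$, the leading term has mean $n^{-1}\sum_{i\ne j}(A_{ij}^\circ)^2$, which converges to $\psi$ by \eqref{eq:psi}. Changing one radius changes that term by $O(n^{-1})$, because $\sum_j(A_{ij}^\circ)^2\le1$. Its conditional variance is thus $O(n^{-1})$ by the Efron--Stein inequality. Lemma~\ref{lem:clt} now applies, and the drift \eqref{eq:drift} equals $m_2J(\kappa)$.

Dominance follows from \eqref{eq:Lambda} and $I_\bullet\le m_2$. If $r\ge1$, then $\Var(L_{\tE})>0$, so the inequality for ERHT is strict. If $r=0$, then $\Lambda_{\tE}/\Lambda_{\tW}=f_\kappa(v_\xi)$. For $v>0$,
\[
 0<1-f_\kappa(v)=\frac{(1-\kappa)^2}{1+\kappa^2+v^{-1}+\kappa^2v}
 \le\frac{(1-\kappa)^2}{(1+\kappa)^2},
\]
with equality exactly at $v=1/\kappa$. This proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cauchy}]
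For fixed $\alpha<1/2$, the $k$th standardized statistic converges to $N\{bz_{1-\alpha}\Lambda_\bullet(\kappa_k),1\}$. Rejection implies $\min_kp_k\le\alpha$. The upper limit of the power is therefore at most $\sum_k\Phi[\{b\Lambda_\bullet(\kappa_k)-1\}z_{1-\alpha}]$, which tends to zero when every $b\Lambda_\bullet(\kappa_k)<1$.

Suppose instead that $b\Lambda_\bullet(\kappa_j)>1$ for some $j$. All drifts are positive and $z_{1-\varpi_j\alpha}/z_{1-\alpha}\to1$. Hence, with probability tending to one in the iterated limit, $p_j\le\varpi_j\alpha$ and $\max_kp_k\le1/2$. On this event the aggregated statistic is at least $\varpi_j\cot(\pi\varpi_j\alpha)\ge\cot(\pi\alpha)$, because $t\cot t$ decreases on $(0,\pi/2)$.
\end{proof}

\end{document}
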